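\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks
\newcommand{\lap}{\mathrm{Lap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tay}{\mathrm{Tay}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Differentially Private Continual Release of Frequency Moments\\ with Optimal Error in Nearly Non-Private Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continual release of the $\ell_p$ frequency moment, $p\in[0,\infty)$, of an insertion-only stream of length $T$ over a universe of size $n$. Epasto, Mao, Mu\~noz Medina, Mirrokni, Vassilvitskii and Zhong gave an $\eps$-differentially private $(1+\eta)$-approximation whose additive error and space overhead are both $(\log(Tn)/(\eps\eta))^{O(\max(1,p))}$.

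We determine the optimal additive error up to a factor that depends only on $p$. When $\eps\le 1/4$ and $T,n$ are not too small, it is
\[
\Theta\left(\eta\left(\frac{\log T+\log^2(1/\eta)}{\eps\eta}\right)^{\max(1,p)}\right).
\]
Our algorithm attains this error with pure privacy in $\max(1,n^{1-2/p})\,\eta^{-2}\,\poly\log(Tn/\eta)$ space. The space does not depend on $\eps$, and for every $p\neq1$ it matches the best non-private bound up to logarithmic factors. The main tool is a sketch that selects one timestamp online, with a prescribed distribution up to polynomially small total variation error.

For sliding windows we obtain nearly the same error, in larger space.
\end{abstract}

\section{Introduction}

A system that monitors a stream of user data faces two constraints. It cannot store the stream, and the statistics it publishes should not expose any single record. The streaming model~\cite{AMS} captures the first constraint. Differential privacy (DP) under continual release~\cite{DNPR,CSS} captures the second: the whole sequence of outputs must be insensitive to any one input.

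Frequency moments are a basic test case for both. The $\ell_p$ frequency moment is the sum of the $p$-th powers of the element frequencies. It counts distinct elements when $p=0$, counts records when $p=1$, and measures skew for larger $p$. Epasto et al.~\cite{EMM} showed that every moment can be released continually and privately with relative error $\eta$ and poly-logarithmic additive error, in space whose dependence on the universe size is nearly optimal.

Their theorem pays a polynomial in $\log T$, $1/\eps$ and $1/\eta$, in both error and space. Gogate, Tomashevsky and Zhou~\cite{GTZ} recently gave a general transformation with small explicit exponents, but both costs remain. We ask how much of either is necessary.

\xhdr{Motivating example: counting distinct users.}
Suppose a service publishes a running count of its distinct users and wants ten times smaller relative error. The additive error bound of~\cite{EMM} then grows by a factor of $100$. That of~\cite{GTZ} grows by a factor of $10$, while its space bound grows by $10^4$. We show that the optimal additive error is $\Theta(\log(T)/\eps)$ throughout the range $\eta\ge 2^{-\sqrt{\log T}}$, and that the space can scale as $\eta^{-2}$, as it does without privacy.

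\subsection{Computational Model}
We use the model of~\cite{EMM}. A stream $\cS=(a_1,\dots,a_T)$ with $a_t\in[n]\cup\{\perp\}$ is fixed in advance, where $\perp$ is an empty update. The algorithm reads it once and outputs an estimate at every timestamp.
\begin{itemize}
\item \textbf{Streaming model:} the output at time $t$ concerns $a_1,\dots,a_t$.
\item \textbf{Sliding window model:} it concerns only the last $W$ of these inputs.
\end{itemize}
Space is counted in words. A word holds an integer of logarithmic length or one real number, such as a Laplace sample. Hash functions are counted in the space.

\subsection{Our Results and Comparison to Prior Work}
Throughout, $p\in[0,\infty)$ is fixed, and constant factors may depend on it. We take $T\ge2$, $\eps\in(0,1]$ and $\eta\in(0,1/2)$, and write
\[
q=\max(1,p),\qquad \phi=\begin{cases}1&p\le2,\\ n^{1-2/p}&p>2,\end{cases}\qquad \Lambda=\log T+\log^2(1/\eta).
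\]
A number $y$ is a $(1+\eta,\gamma)$-approximation to $x$ if $x/(1+\eta)-\gamma\le y\le(1+\eta)x+\gamma$.

\subsubsection{Differentially Private Streaming Continual Release Algorithms}

\xhdr{$\ell_p$ Frequency moment estimation.}
The following theorem improves both bounds in the main theorem of~\cite{EMM}.

\begin{theorem}[$\ell_p$ Frequency moment, informal version of Theorem~\ref{thm:main}]\label{thm:intro}
There is an $\eps$-DP streaming continual release algorithm that, with probability at least $0.9$, outputs at every timestamp a $\big(1+\eta,\,O(\eta(\Lambda/(\eps\eta))^q)\big)$-approximation to the $\ell_p$ frequency moment. Its worst-case space is $\phi\,\eta^{-2}\,\poly\log(Tn/\eta)$, where the degree of the polynomial does not depend on $p$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Reference & $p$ & Additive error & Space, up to logarithms\\
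\midrule
\cite{EMM} & all & $(\log(Tn)/(\eps\eta))^{O(q)}$ & $\phi\,(\eps\eta)^{-O(q)}$\\
\cite{EMM} & $0$ & $O(\log^2(T)/(\eps\eta^2))$ & $(\eps\eta)^{-O(1)}$\\
\cite{EMM} & $1$ & $O(\log(T)/(\eps\eta))$ & $1$\\
\cite{EMM} & $2$ & $\tilde O(\log^7(Tn)/(\eps^2\eta^3))$ & $\eta^{-2}$\\
\cite{GTZ} & all & $O\big(\eta(\log^2(T)/(\eps\eta^2))^q\big)$ & $\phi\,\eps^{-2}\eta^{-4}$\\
\midrule
Theorem~\ref{thm:main} & all & $O\big(\eta(\Lambda/(\eps\eta))^q\big)$ & $\phi\,\eta^{-2}$\\
Theorem~\ref{thm:lower} & all & $\Omega\big(\eta(\Lambda/(\eps\eta))^q\big)$ & any\\
\bottomrule
\end{tabular}
\caption{Continual release with relative error $O(\eta)$. The row for~\cite{GTZ} is their $(\eps,\delta)$-DP Theorem~1.1 with $\delta,\eta\ge1/\poly(T)$, applied to the $q$-th root of the moment with a base algorithm of space $\tilde O(\phi/\alpha^2)$ at accuracy $\alpha$. They also give a pure variant. All other rows are $\eps$-DP.}
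\label{tab}
\end{table}

Table~\ref{tab} gives the comparison. Our additive error is $O(\Lambda/\eps)$ for all $p\le1$, including distinct elements, and $O(\Lambda^2/(\eps^2\eta))$ for $p=2$. For $p=1$ this error already follows from the method of Dwork, Naor, Reingold and Rothblum~\cite{DNRR}, in logarithmic space.

Without privacy, the best known space for $p\ne1$ is $\tilde O(\phi/\eta^2)$, even for a single output~\cite{AMS,BJKST,KNW,Ganguly}. Each of the factors $\phi$ and $\eta^{-2}$ is needed in that setting~\cite{CKS,Woodruff}. We have not optimized our logarithmic factors in space.

\xhdr{Optimality of the error.}
The error bound cannot be improved by more than a constant factor.

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lower}]
Let $\eps\le1/4$ and $T\ge(C/(\eps\eta))^2$ for a large constant $C$. If $p<1$, let $n\ge\Lambda/(\eps\eta)$. Every $\eps$-DP continual release algorithm with relative error $\eta$ has additive error $\Omega(\eta(\Lambda/(\eps\eta))^q)$, regardless of its space.
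\end{theorem}

The $\log T$ term comes from a packing argument in the style of~\cite{DNPR}. The $\log^2(1/\eta)$ term comes from a reduction to the recent lower bound for continual counting~\cite{HL,BDL}.

\subsubsection{Differentially Private Sliding Window Continual Release Algorithms}
Theorem~\ref{thm:window} gives the error of Theorem~\ref{thm:intro} for sliding windows, with $\Lambda$ replaced by $\log(T/\eta)\log(\log(T)/\eta)$. The first $W$ timestamps form an ordinary stream, so the lower bound applies with $W$ in place of $T$. Under its hypotheses and for $W=T^{\Omega(1)}$, this error is within a factor $O(\log^q(\log(T)/\eta))$ of optimal. Here we improve only the error: the space is $\phi(\log(Tn)/(\eps\eta))^{O(q)}$, of the same form as in~\cite{EMM}.

\subsection{Our Techniques}

\xhdr{Releasing the logarithm.}
Let $F(t)$ be the moment at time $t$, and let $G(t)=\ln(1+F(t)/M)$ for a parameter $M$. Estimating $G$ within $\eta/2$ gives a $(1+\eta,\eta M)$-approximation to $F$. Changing one input can change many increments of $G$, but we show that the changes sum to $O(M^{-1/q})$ in absolute value. Private summing would therefore reach the desired accuracy with $M=\Theta((\Lambda/(\eps\eta))^q)$, if we knew $G$ exactly.

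\xhdr{Privacy from random timestamps.}
A sketch with relative error $\eta$ can be much more sensitive than $G$. The transformations of~\cite{BGMZ,GTZ} address this by running the sketch at a finer accuracy, which costs powers of $1/\eps$ in space. We instead reduce each sketch to a single random timestamp $\theta$ with
\[
\Pr[\theta\le t]\approx G(t)/B,\qquad B=O(\log T).
\]
We call such a sketch a \emph{clock}. The empirical distribution of $\tilde O(\eta^{-2})$ independent clocks estimates $G$, and we release it privately with respect to the clocks. On neighboring streams, the laws of a clock are close in total variation. This amplifies privacy, as in a lemma of Karwa and Vadhan~\cite{KV}. A failure of the sketch only adds to the total variation distance, so the resulting guarantee is pure DP.

\xhdr{Nonnegative, almost unbiased increments.}
To build a clock we need estimates of $F(t)-F(t-1)$ that are nonnegative, have polynomially small bias, and have bounded sum with high probability. We subsample the universe in nested levels, following Indyk and Woodruff~\cite{IW}. When an element arrives, we find the first level $\ell$ at which it is certified to be heavy and give it weight $2^\ell$. This weight is essentially a stopped martingale, so we know its mean without knowing the probability of certification. The reweighting is related to the recursive sketches of Braverman and Ostrovsky~\cite{BOrec}. We then estimate the increment with a clipped form of Ganguly's Taylor polynomial estimator~\cite{Ganguly}. A second use of that estimator turns increments of $F$ into increments of $G$.

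\subsection{Related Work}
Continual release and the binary tree mechanism are due to~\cite{DNPR,CSS}, and~\cite{DNRR} combined the tree with private partitioning. Fichtenberger, Henzinger and Ost~\cite{FHO} used the sensitivity of difference sequences, and also geometric thresholds, to release statistics that are computed exactly. The closest works to ours are~\cite{EMM} and~\cite{GTZ}; the latter extends geometric thresholds to sketches. Single releases of private moments are studied in~\cite{WPS,BGMZ}.

With deletions, purely additive error for distinct elements must be polynomial~\cite{JKRSS}. Aamand, Chen and Silwal~\cite{ACS} avoid this by allowing multiplicative error, and give a $(1+\eta)$-approximation for $p=2$ with additive error $\tilde O(\eps^{-2}\eta^{-3})$. Cohen, Gribelyuk, Manurangsi and Stemmer~\cite{CGMS} treat adaptively chosen streams with deletions, with a super-constant approximation factor. We consider neither deletions nor adaptive streams.

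Privacy with respect to independent copies of a sketch was used for robustness in~\cite{HKMMS}. Our clocks are analogous to perfect $\ell_p$ samplers~\cite{JW,JWZ,WXZ}, which were partly motivated by privacy; Taylor estimators are used for sampling in~\cite{WXZ}. Those samplers return an element when queried, whereas a clock must commit to a timestamp as it passes.

\section{Preliminaries}

\subsection{Notation}
We write $\log$ for the binary logarithm, and $\tilde O$ hides logarithmic factors in the parameters. All sequences $z(1),\dots,z(T)$ have $z(0)=0$. Define
\[
V(z)=\sum_{t=1}^T|z(t)-z(t-1)|,\qquad
V_N(z)=\max_{0\le u_1\le v_1\le\dots\le u_N\le v_N\le T}\ \sum_{i=1}^N|z(v_i)-z(u_i)|.
\]
Both satisfy the triangle inequality, and $V_N(z)\le\min(V(z),2N\|z\|_\infty)$.

The parameter $\lambda$ is a power of two with $\lambda\ge C\log(Tn)$, where $C$ is a large constant. A quantity is \emph{negligible} if its absolute value is at most $(Tn\lambda)^{O(1)}2^{-\lambda}$, with an exponent depending only on $p$. We write $x\approx y$ if $x-y$ is negligible. We use finitely many such bounds, so we may choose $C$ to make each at most $2^{-\lambda/2}$.

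\subsection{Functions to Compute}
Let $f_a(t)$ be the frequency of $a$ in $a_1,\dots,a_t$. With the convention $0^0=0$, put $F_r(t)=\sum_af_a(t)^r$ and $F=F_p$. Then $F(t)\le T^q$. For $M\ge1$ and integers $j\ge1$, define
\[
G(t)=\ln(1+F(t)/M),\qquad w(j)=j^p-(j-1)^p .
\]
If $a_t\ne\perp$, then $F(t)-F(t-1)=w(f_{a_t}(t))$. The function $w$ is nonincreasing for $p\le1$ and nondecreasing for $p\ge1$, and $|w(j+1)-w(j)|=O(j^{p-2})$. One insertion either adds $1$ to $F$ or multiplies it by at most $2^p$. Hence
\begin{equation}\label{eq:step}
\text{one insertion multiplies $M+F$ by at most $2^q$.}
\end{equation}
Since $e^{\eta/2}\le1+\eta$, we also have
\begin{equation}\label{eq:exp}
|\hat G-G(t)|\le\eta/2\quad\Longrightarrow\quad M(e^{\hat G}-1)\text{ is a $(1+\eta,\eta M)$-approximation to }F(t).
\end{equation}

\subsection{Differential Privacy}
Two streams are \emph{neighboring} if they differ in one position. An algorithm $\mathcal A$ is $\eps$-DP if $\Pr[\mathcal A(\cS)\in\mathcal O]\le e^\eps\Pr[\mathcal A(\cS')\in\mathcal O]$ for all neighboring $\cS,\cS'$ and all measurable sets $\mathcal O$ of output sequences. We use the following variant of a lemma of~\cite{KV}.

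\begin{lemma}[Amplification]\label{lem:amp}
Let $\mathcal A$ take inputs in $\Omega^k$ for a finite set $\Omega$, and be $\eps_0$-DP under replacement of one coordinate, with $\eps_0\le1$. Let $P,P'$ be distributions on $\Omega$ at total variation distance at most $d$. Then for every $\mathcal O$,
\[
\Pr_{\theta\sim P^k}[\mathcal A(\theta)\in\mathcal O]\le e^{2kd\eps_0}\Pr_{\theta\sim (P')^k}[\mathcal A(\theta)\in\mathcal O].
\]
\end{lemma}
\begin{proof}
Replace $P$ by $P'$ one coordinate at a time. Let $u(x)$ be the probability of $\mathcal O$ when the current coordinate equals $x$, averaged over the other coordinates. Then $\max u\le e^{\eps_0}\min u$, so
$\E_Pu-\E_{P'}u\le d(\max u-\min u)\le2d\eps_0\,\E_{P'}u$.
\end{proof}

\subsection{Probability Tools}
\begin{lemma}[\cite{BR}]\label{lem:BR}
Let $X$ be a sum of $\lambda$-wise independent $[0,1]$-valued variables, where $\lambda\ge4$ is even. Then $\Pr[|X-\E X|>A]\le8((\lambda\E X+\lambda^2)/A^2)^{\lambda/2}$. In particular, $\E X\le\lambda$ implies $\Pr[X>4\lambda]\le8\cdot2^{-\lambda}$.
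\end{lemma}

\begin{lemma}[Standard sketches~\cite{AMS,CCF}]\label{lem:sketch}
Fix a constant $c'>0$. There are linear sketches of $O(\lambda^2)$ words with the following guarantees for any fixed $v\in\mathbb Z^n$ with $\|v\|_1\le T$ and any $a\in[n]$.
\begin{enumerate}
\item A \emph{norm estimator} returns $L$ with $\|v\|_2\le L\le2\|v\|_2$, except with probability $2^{-\lambda}$.
\item A \emph{point estimator} returns $Y(a)\in[-T,T]$ with $\E Y(a)=v_a$. It satisfies $|Y(a)-v_a|\le c'\|v\|_2$, except with probability $2^{-\lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first is the sketch of~\cite{AMS} with the median of $O(\lambda)$ repetitions. For the second, take $m=\lceil4\lambda/c'^2\rceil$ independent vectors $s_i$ of $(\lambda+1)$-wise independent uniform signs. Let $Y(a)=\frac1m\sum_is_i(a)\langle s_i,v\rangle$. The signs $s_i(a)s_i(b)$ with $b\ne a$ are $\lambda$-wise independent. Khintchine's inequality gives $\E(Y(a)-v_a)^\lambda\le(\lambda\|v\|_2^2/m)^{\lambda/2}$, and Markov's inequality gives the claim.
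\end{proof}

Next we define a clipped version of the estimator of~\cite{Ganguly}. Let $y>0$ and $0<c\le1/4$. Let $\psi$ be analytic on a neighborhood of the complex disk of radius $y/2$ about $y$, real at its real points, and bounded in modulus by $A$ on the disk. Given reals $Y_1,\dots,Y_\lambda$, let $\bar Y_i$ be the point of $[(1-c)y,(1+c)y]$ nearest to $Y_i$, and set
\[
\Tay_c(\psi;y;Y_1,\dots,Y_\lambda)=\sum_{j=0}^\lambda\frac{\psi^{(j)}(y)}{j!}\prod_{i=1}^j(\bar Y_i-y).
\]

\begin{lemma}\label{lem:taylor}
We always have $|\Tay_c-\psi(y)|\le4cA$. If the $Y_i$ are i.i.d.\ and $|x-y|\le cy$, then
\[
|\E\,\Tay_c-\psi(x)|\le A2^{-\lambda}+(4A/y)\,|\E\bar Y_1-x|.
\]
\end{lemma}
\begin{proof}
Cauchy's estimate gives $|\psi^{(j)}(y)|/j!\le A(2/y)^j$. The first claim follows from $\sum_{j\ge1}(2c)^j\le4c$. By independence, $\E\,\Tay_c$ is the degree-$\lambda$ Taylor polynomial evaluated at $\E\bar Y_1$. It differs from $\psi(\E\bar Y_1)$ by at most $A\sum_{j>\lambda}2^{-j}$. Finally, Cauchy's estimate gives $|\psi'|\le4A/y$ within distance $y/4$ of $y$.
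\end{proof}

\section{Continual Released Summing for Sequences of Bounded Variation}\label{sec:sum}
This section provides the only step that adds privacy noise. Algorithm~\ref{alg:sum} is the partition-and-tree mechanism of~\cite{DNRR}, adapted to real sequences that need not be monotone. We state its privacy in terms of $V_N$.

\begin{algorithm}[H]
\small
\KwIn{A real sequence $z(1),\dots,z(T)$; parameters $\alpha>0$, $\xi\in(0,1/2)$ and a power of two $N\ge2$.}
$b\gets\alpha/\big(C(\log(T/\xi)+\log N\log(N/\xi))\big)$, for a large constant $C$.\\
Use independent noises $\tau_j,\nu_t\sim\lap(b)$, and $\zeta_I\sim\lap((1+\log N)b)$ for dyadic intervals $I\subseteq[N]$, each drawn when first needed.\\
$j\gets1$, $t_0\gets0$, $y\gets0$.\\
\For{$t=1$ \KwTo $T$}{
\If{$j\le N$ and $|z(t)-z(t_{j-1})|+\nu_t\ge\alpha/4+\tau_j$}{
$y\gets z(t)+\sum_I\zeta_I$, where $I$ ranges over the dyadic decomposition of $[j]$.\\
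$t_j\gets t$, $j\gets j+1$.
}
Output $\hat z(t)=y$.
}
\caption{Releasing a Sequence of Bounded Variation}\label{alg:sum}
\end{algorithm}

\begin{lemma}\label{lem:sum}
Algorithm~\ref{alg:sum} uses $O(\log N)$ words. Let $\kappa=4/b=O\big((\log(T/\xi)+\log N\log(N/\xi))/\alpha\big)$.
\begin{enumerate}
\item For any inputs $z,z'$, the probabilities of any output event differ by a factor of at most $e^{\kappa V_N(z-z')}$.
\item If $V_N(z)<N\alpha/8$, then $\|\hat z-z\|_\infty\le\alpha$ with probability at least $1-\xi$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:sum}.

\section{Monotone and Almost Unbiased Moment Estimation}\label{sec:tracker}
In this section we build a non-private estimator of $F$ whose increments are nonnegative and have negligible bias. Section~\ref{sec:incr} estimates the increments, and Section~\ref{sec:avg} averages independent copies.

\subsection{Estimating Increments via Subsampling}\label{sec:incr}
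Let $c=16^{-1-|p-1|}$, and use Lemma~\ref{lem:sketch} with $c'=c/8$. Extend $w$ to complex $x$ with $\mathrm{Re}\,x>1$ by $w(x)=p\int_0^1(x-u)^{p-1}du$. If $y\ge4$ and $|x-y|\le y/2$, then $y/4\le|x-u|\le3y/2$ for all $u\in[0,1]$. Thus, with $A_y=p\,4^{|p-1|}y^{p-1}$,
\begin{equation}\label{eq:w}
|w(x)|\le A_y\ \text{ on this disk},\qquad w(x)\ge16^{-|p-1|}A_y=16cA_y\ \text{ at its real points}.
\end{equation}

\begin{algorithm}[H]
\small
\KwIn{A stream $a_1,\dots,a_T$.}
\KwOut{An estimate $x_t$ of $F(t)-F(t-1)$ at every timestamp $t$.}
$H\gets\lceil2\log T\rceil$. Draw $h_1,\dots,h_H:[n]\to\{0,1\}$, each uniform and $\lambda$-wise independent.\\
Let $U_\ell=\{a:h_1(a)=\dots=h_\ell(a)=1\}$, with $U_0=[n]$.\\
For $0\le\ell\le H$ and $i\in[\lambda]$, draw a uniform pairwise independent $g_{\ell,i}:[n]\to[8\lambda]$.\\
The \emph{cells} of level $\ell$ are the sets $U_\ell\cap g_{\ell,i}^{-1}(j)$, indexed by $(\ell,i,j)$.\\
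For each cell $Q$, keep a norm estimator $L_Q$ and point estimators $Y_{Q,0},\dots,Y_{Q,\lambda}$ for $f_Q$, the frequency vector restricted to $Q$. All hash functions and estimators use independent randomness.\\
\For{$t=1$ \KwTo $T$}{
Set $\omega_t\gets0$, $Z_t\gets0$, $a\gets a_t$. If $a\ne\perp$, insert $a$ into the sketches of its cells.\\
Say that a cell $Q$ \emph{certifies} $a$ if $a\in Q$ and $Y_{Q,0}(a)\ge\max(L_Q,3)/4$.\\
\If{some cell certifies $a$}{
Take the certifying cell $Q$ with lexicographically first index $(\ell,i,j)$.\\
$\omega_t\gets2^\ell$, $y\gets Y_{Q,0}(a)$.\\
If $y<4$, let $Z_t$ be the value of $w$ at the integer nearest to $y$.\\
Otherwise, $Z_t\gets\Tay_c(w;y;Y_{Q,1}(a),\dots,Y_{Q,\lambda}(a))$.
}
Output $x_t=\omega_tZ_t$.
}
\caption{Increments of the $\ell_p$ Frequency Moment}\label{alg:incr}
\end{algorithm}

There are $O(\lambda^3)$ cells with $O(\lambda^3)$ words each. In the Taylor case, \eqref{eq:w} and Lemma~\ref{lem:taylor} give $0\le Z_t\le2A_y$. Since $y\le T$ and $2^H\le2T^2$, we always have $0\le x_t\le\poly(T)$. Events of negligible probability therefore contribute negligibly to all expectations below.

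Let $r=\min(p,2)$ and $d(a)=\max\{\ell:a\in U_\ell\}$. For $a_t\ne\perp$, let
\[
\ell_t=\left\lceil\log\frac{F_r(t)}{f_{a_t}(t)^r}\right\rceil\in\{0,\dots,H\}.
\]
Let $\cE$ be the event that the following hold at every time $t$ with $a_t\ne\perp$.
\begin{enumerate}
\item[(E1)] $\sum_{b\in[n]}\min\big(1,\,2^{d(b)}f_b(t)^r/F_r(t)\big)\le4\lambda$.
\item[(E2)] If $d(a_t)\ge\ell_t$, some cell $Q\ni a_t$ of level $\ell_t$ has $\|f_Q(t)\|_2^2\le2f_{a_t}(t)^2$.
\item[(E3)] For every cell $Q\ni a_t$, the estimates $L_Q$ and $Y_{Q,0}(a_t)$ meet the error bounds of Lemma~\ref{lem:sketch}.
\end{enumerate}
Neither $\cE$ nor the choice of $Q$, $\omega_t$ and $y$ depends on the estimators $Y_{Q,i}$ with $i\ge1$.

\begin{lemma}\label{lem:good}
The probability that $\cE$ fails is negligible. On $\cE$, if $a_t\ne\perp$ and $d(a_t)\ge\ell_t$, then some cell of level $\ell_t$ certifies $a_t$.
\end{lemma}
\begin{proof}
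Fix $t$, put $a=a_t$, and omit the argument $t$. The terms in (E1) are $\lambda$-wise independent. Their sum has mean at most $\lambda$, because $\E2^{d(b)}\le H+1\le\lambda$. By Lemma~\ref{lem:BR}, (E1) fails with probability at most $8\cdot2^{-\lambda}$.

Fix $h_1,\dots,h_H$ such that (E1) holds and $a\in U_{\ell_t}$. Every $b\in U_{\ell_t}$ has $2^{d(b)}/F_r\ge f_a^{-r}$. Since $r\le2$, (E1) implies
\[
\sum_{b\in U_{\ell_t}}\min\big(1,(f_b/f_a)^2\big)\le4\lambda .
\]
For each $i$, restrict this sum to the elements $b\ne a$ that collide with $a$ under $g_{\ell_t,i}$. The restricted sum has mean at most $1/2$, so it is less than $1$ with probability at least $1/2$. In that case none of its terms is truncated, and the cell of $a$ has $\|f_Q\|_2^2\le2f_a^2$. The $\lambda$ repetitions are independent, so (E2) fails with probability at most $2^{-\lambda}$. Lemma~\ref{lem:sketch} handles (E3). A union bound over times and cells proves the first claim.

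For the cell in (E2), condition (E3) gives $Y_{Q,0}(a)\ge(1-\sqrt2c')f_a\ge3f_a/4$ and $L_Q\le2\sqrt2f_a\le3f_a$. As $f_a\ge1$, this cell certifies $a$.
\end{proof}

\begin{lemma}[Estimation in a certifying cell]\label{lem:cell}
Fix all randomness except that of the estimators $Y_{Q,i}$ with $i\ge1$, and suppose that $\cE$ holds and $\omega_t\ne0$. Put $f=f_{a_t}(t)$. Then $Z_t=O(w(f))$ always, and $\E Z_t\approx w(f)$.
\end{lemma}
\begin{proof}
Certification and (E3) give $\|f_Q\|_2\le L_Q\le4y$. Hence $|y-f|\le c'\|f_Q\|_2\le cy/2$. If $y<4$, the integer nearest to $y$ is $f$, and $Z_t=w(f)$.

If $y\ge4$, then $Z_t\le2A_y=O(w(f))$ by \eqref{eq:w}. The estimates $Y_{Q,i}(a_t)$ with $i\ge1$ are i.i.d.\ with mean $f$. Each is within $cy/2$ of $f$, and so is not clipped, except with probability $2^{-\lambda}$. Clipping moves it by at most $2T$. The clipped mean is thus within $2T\cdot2^{-\lambda}$ of $f$, and Lemma~\ref{lem:taylor} applies with $x=f$.
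\end{proof}

\begin{lemma}[Negligible bias]\label{lem:bias}
For every $t$, $\E x_t\approx F(t)-F(t-1)$.
\end{lemma}
\begin{proof}
Both sides are zero if $a_t=\perp$. Otherwise let $a=a_t$, and let $\mathcal F_\ell$ be generated by $h_1,\dots,h_\ell$ and all randomness other than $h_1,\dots,h_H$. The bit $h_{\ell+1}(a)$ is uniform and independent of $\mathcal F_\ell$. So $m_\ell=2^\ell\,\mathbf 1[a\in U_\ell]$ is a martingale with $m_0=1$.

Let $\sigma$ be the first level with a cell that certifies $a$ at time $t$, or $H$ if there is none. The cells of level $\ell$ and their sketches are $\mathcal F_\ell$-measurable. Hence $\sigma$ is a bounded stopping time, and $\E m_\sigma=1$.

If some cell certifies $a$, then $\omega_t=m_\sigma$. If none does and $\cE$ holds, then $d(a)<\ell_t\le H$ by Lemma~\ref{lem:good}, so $\omega_t=0=m_\sigma$. Therefore $\E[\omega_t\mathbf1_{\cE}]=\E[m_\sigma\mathbf1_{\cE}]\approx1$. By Lemma~\ref{lem:cell},
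\[
\E x_t\approx\E[\omega_tZ_t\mathbf1_{\cE}]\approx w(f_a(t))\,\E[\omega_t\mathbf1_{\cE}]\approx w(f_a(t)).\qedhere
\]
\end{proof}

\begin{lemma}[Bounded sum]\label{lem:bounded}
On $\cE$, we have $\sum_{s\le t}x_s=O(\phi\lambda^2F(t))$ for every $t$.
\end{lemma}
\begin{proof}
It suffices to treat times with $a_t\ne\perp$. Frequencies and moments without an argument are taken at time $t$. Suppose that the $j$-th occurrence of $a$ is at time $s\le t$. By Lemma~\ref{lem:good},
\[
\omega_s\le\min(2^{d(a)},2^{\ell_s})\le\min(2^{d(a)},2F_r/j^r).
\]
By Lemma~\ref{lem:cell}, $Z_s=O(w(j))$. Put $w_r(j)=j^r-(j-1)^r$ and $f_*=\max_bf_b$. We have $w(j)\le qf_*^{p-r}w_r(j)$. This is immediate for $p\le2$, and for $p>2$ it follows from $w(j)\le pj^{p-1}$ and $w_2(j)\ge j$.

Now $\sum_{j\le f_a}w_r(j)=f_a^r$ and $\sum_{j\le T}w_r(j)/j^r\le\sum_{j\le T}2/j=O(\lambda)$. The occurrences of $a$ therefore contribute at most
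\[
O(f_*^{p-r})\min\big(2^{d(a)}f_a^r,\lambda F_r\big)\le O(\lambda f_*^{p-r}F_r)\min\big(1,2^{d(a)}f_a^r/F_r\big).
\]
By (E1), the total over all $a$ is $O(\lambda^2f_*^{p-r}F_r)$. If $p\le2$, then $f_*^{p-r}F_r=F$. If $p>2$, H\"older's inequality gives $f_*^{p-2}F_2\le F^{1-2/p}\cdot n^{1-2/p}F^{2/p}=\phi F$.
\end{proof}

\subsection{Averaging Independent Copies}\label{sec:avg}
\begin{theorem}[Monotone tracker]\label{thm:tracker}
There is a streaming algorithm with $O(\phi\lambda^9)$ words whose outputs $X(t)$ satisfy the following on every stream.
\begin{enumerate}
\item Always, $0=X(0)\le X(1)\le\dots\le X(T)\le\poly(T)$.
\item For every $t$, $\E X(t)\approx F(t)$.
\item Except with negligible probability, $|X(t)-F(t)|\le F(t)/20$ for all $t$. In this case we call $X$ \emph{accurate}.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K=O(\phi\lambda^2)$ be the factor in Lemma~\ref{lem:bounded}. Let $X(t)$ be the average of $\sum_{s\le t}x_s$ over $\lceil CK\lambda\rceil$ independent copies of Algorithm~\ref{alg:incr}, for a large constant $C$. The space bound and the first property are immediate, and the second is Lemma~\ref{lem:bias}.

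If $F(t)=0$, then $X(t)=0$. Otherwise $F(t)\ge1$. Truncate the sum of each copy at $KF(t)$. Except with negligible probability this changes no copy, and the truncated variables have mean $\approx F(t)$. By the Chernoff bound, their average is within $F(t)/20$ of $F(t)$ except with probability $2^{-\lambda}$. Take a union bound over $t$.
\end{proof}

\section{Continual Released $\ell_p$ Frequency Moment Estimation}\label{sec:main}
We now prove the main theorem. Section~\ref{sec:sens} bounds the sensitivity of $G$, Section~\ref{sec:clock} builds a clock from trackers, and Section~\ref{sec:together} aggregates the clocks privately.

\subsection{Sensitivity of the Logarithm}\label{sec:sens}
\begin{lemma}\label{lem:sens}
If $G$ and $G'$ come from neighboring streams, then $V(G-G')=O(M^{-1/q})$.
\end{lemma}
\begin{proof}
By the triangle inequality, we may assume that at some position $s$ the first stream has $\perp$ and the second has $a$. Let $f$ and $F$ refer to the first stream. Then $G'-G=\ln(1+\rho)$, where
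\[
\rho(t)=\mathbf1[t\ge s]\,\frac{w(f_a(t)+1)}{M+F(t)}.
\]
Since $\rho\ge0$ and $\rho(0)=0$, we have $V(G'-G)\le V(\rho)$, and $V(\rho)$ is at most twice the sum of the increases of $\rho$.

If $p\le1$, the only increase is at time $s$, and it is at most $1/M$.

If $p>1$, put $e_j=(w(j+1)-w(j))/(M+j^p)$. Because $F\ge f_a^p$, the increase at time $s$ is at most $1/M+\sum_{j\le f_a(s)}e_j$. Afterwards $\rho$ can increase only when $f_a$ goes from some $j-1$ to $j$, and then by at most $e_j$. With $L=M^{1/p}\ge1$, the increases sum to at most
\[
\frac1M+\sum_{j\ge1}e_j\le\frac{w(\lfloor L\rfloor+1)}M+\sum_{j>L}O(j^{-2})=O(1/L).\qedhere
\]
\end{proof}

\subsection{Sampling a Timestamp}\label{sec:clock}
Let $B=3\cdot2^q\ln(1+2T^q)=O(\log T)$. For a sequence $X$ and a given $u\in[0,1]$, write
\[
X[t]=M+(1-u)X(t-1)+uX(t).
\]

\begin{algorithm}[H]
\small
\KwIn{A stream $a_1,\dots,a_T$ and a parameter $M\ge1$.}
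\KwOut{A timestamp $\theta\in[T]\cup\{\infty\}$, announced at time $\theta$.}
Run independent trackers $X,X_0,X_1,\dots,X_\lambda$ from Theorem~\ref{thm:tracker}.\\
Draw $u\in[0,1]$ and $v\in(0,B]$ uniformly and independently.\\
\For{$t=1$ \KwTo $T$}{
$R_t\gets\Tay_{1/8}(x\mapsto1/x;\,X_0[t];\,X_1[t],\dots,X_\lambda[t])$.\\
$\pi_t\gets(X(t)-X(t-1))\,R_t$.\\
If $\sum_{s\le t}\pi_s\ge v$, announce $\theta=t$ and stop.
}
If nothing was announced, $\theta=\infty$.
\caption{Clock}\label{alg:clock}
\end{algorithm}

\begin{lemma}\label{lem:clock}
Algorithm~\ref{alg:clock} uses $O(\phi\lambda^{10})$ words. For every stream and every $t\in[T]$, uniformly in $M\ge1$,
\[
\Pr[\theta=t]\approx\frac{G(t)-G(t-1)}B .
\]
\end{lemma}
\begin{proof}
The space is that of $\lambda+2$ trackers. Put $y=X_0[t]\ge1$. Lemma~\ref{lem:taylor} applies with $A=2/y$ and gives $0\le R_t\le2/y$. Thus $0\le\pi_t\le\poly(T)$ always.

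We first compute $\E\pi_t$. Fix $u$ and an accurate $X_0$. Then $|y-F[t]|\le F[t]/20\le y/19$. The variables $X_i[t]$ with $i\ge1$ are i.i.d.\ with mean $\approx F[t]$. If $X_i$ is accurate, then $|X_i[t]-y|\le2y/19<y/8$, so it is not clipped. In any case clipping moves it by at most $|X_i[t]-y|\le\poly(T)$. So the clipped mean is also $\approx F[t]$, and Lemma~\ref{lem:taylor} gives $\E[R_t\mid u,X_0]\approx1/F[t]$. Since $X$ is independent of $R_t$,
\[
\E\pi_t\approx\int_0^1\frac{F(t)-F(t-1)}{M+(1-u)F(t-1)+uF(t)}\,du=G(t)-G(t-1).
\]

Next suppose that $X$ and $X_0$ are accurate. By \eqref{eq:step},
\[
y\ge\tfrac{19}{20}(M+F(t-1))\ge\tfrac{19}{20}2^{-q}(M+F(t))\ge\tfrac{19}{21}2^{-q}(M+X(t)).
\]
It follows that
\[
\sum_t\pi_t\le3\cdot2^q\sum_t\frac{X(t)-X(t-1)}{M+X(t)}\le3\cdot2^q\ln\frac{M+X(T)}M\le B .
\]
Whenever $\sum_t\pi_t\le B$, the probability over $v$ that $\theta=t$ is exactly $\pi_t/B$. This condition fails with negligible probability, so $\Pr[\theta=t]\approx\E\pi_t/B$.
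\end{proof}

\subsection{Putting the Clocks and Private Summing Together}\label{sec:together}
For $\xi\in(0,1/2)$, define
\[
\Lambda_\xi=\log\frac T\xi+\log\Big(\frac{\log T}\eta\Big)\log\Big(\frac{\log T}{\eta\xi}\Big).
\]
For constant $\xi$ we have $\Lambda_\xi=O(\Lambda)$, since $(\log\log T)^2=O(\log T)$.

\begin{algorithm}[H]
\small
\KwIn{A stream $a_1,\dots,a_T$; parameters $\eps\in[1/T,1]$ and $\eta,\xi\in(0,1/2)$.}
For a large constant $C$, let $\lambda$ be the least power of two above $C\log(Tn/(\eta\xi))$.\\
$M\gets(C\Lambda_\xi/(\eps\eta))^q$, $k\gets\lceil C\lambda^3/\eta^2\rceil$. Let $N$ be the least power of two above $32B/\eta$.\\
Run $k$ independent clocks $\theta_1,\dots,\theta_k$ with parameter $M$.\\
Run Algorithm~\ref{alg:sum} with parameters $\alpha=\eta/4$, $\xi/2$ and $N$.\\
\For{$t=1$ \KwTo $T$}{
Feed $z(t)=\frac Bk\,|\{j:\theta_j\le t\}|$ to Algorithm~\ref{alg:sum} and receive $\hat z(t)$.\\
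Output $M(e^{\hat z(t)}-1)$.
}
\caption{$\ell_p$ Frequency Moment Estimation}\label{alg:main}
\end{algorithm}

\begin{lemma}[DP guarantee]\label{lem:dp}
Algorithm~\ref{alg:main} is $\eps$-DP.
\end{lemma}
\begin{proof}
The output depends on the stream only through $(\theta_1,\dots,\theta_k)$. Replacing one $\theta_j$ changes $z$ by $\pm B/k$ on one interval, a change of variation at most $2B/k$. By Lemma~\ref{lem:sum}, the output is $\eps_0$-DP as a function of the clocks, where $\eps_0=2B\kappa/k$ and $\kappa=O(\Lambda_\xi/\eta)$. Since $B=O(\lambda)$ and $\Lambda_\xi=O(\lambda^2)$, our choice of $k$ gives $\eps_0\le1$.

Let $P,P'$ be the laws of one clock on two neighboring streams. Their total variation distance $d$ is at most $\sum_{t\in[T]}|P(t)-P'(t)|$. Lemmas~\ref{lem:clock} and~\ref{lem:sens} give
\[
Bd\le V(G-G')+2^{-\lambda/2}=O(M^{-1/q})+2^{-\lambda/2}.
\]
By Lemma~\ref{lem:amp}, the privacy parameter with respect to the stream is at most
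\[
2kd\eps_0=4\kappa Bd=O\Big(\frac{\Lambda_\xi}\eta\Big)\big(M^{-1/q}+2^{-\lambda/2}\big).
\]
The first term is at most $\eps/2$ by the choice of $M$. The second is at most $1/(2T)\le\eps/2$ by the choice of $\lambda$.
\end{proof}

\begin{lemma}[Approximation guarantee]\label{lem:acc}
With probability at least $1-\xi$, $\|\hat z-G\|_\infty\le\eta/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:clock}, $|\E z(t)-G(t)|\le2^{-\lambda/2}\le\eta/8$. By Hoeffding's inequality, $\|z-\E z\|_\infty\le\eta/8$ except with probability $2T\exp(-k\eta^2/(32B^2))\le\xi/2$. We always have $V_N(z)\le B<N\alpha/8$. So Lemma~\ref{lem:sum} gives $\|\hat z-z\|_\infty\le\eta/4$ except with probability $\xi/2$.
\end{proof}

\begin{theorem}[Streaming continual release of $\ell_p$ frequency moments]\label{thm:main}
Let $p\ge0$, $\eps\in(0,1]$ and $\eta,\xi\in(0,1/2)$. There is an $\eps$-DP streaming continual release algorithm that, with probability at least $1-\xi$, outputs a
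\[
\left(1+\eta,\ O\Big(\eta\Big(\frac{\Lambda_\xi}{\eps\eta}\Big)^{q}\Big)\right)\text{-approximation}
\]
to $F(t)$ at every $t\in[T]$. It uses $O\big(\phi\,\eta^{-2}\log^{13}(Tn/(\eta\xi))\big)$ words in the worst case.
\end{theorem}
\begin{proof}
If $\eps<1/T$, always output $0$. The error is at most $T^q\le\eps^{-q}$, which is within the bound. Otherwise run Algorithm~\ref{alg:main}. Privacy is Lemma~\ref{lem:dp}, and accuracy follows from Lemma~\ref{lem:acc} and \eqref{eq:exp}. The space is dominated by the $k=O(\lambda^3/\eta^2)$ clocks, each of $O(\phi\lambda^{10})$ words.
\end{proof}

\section{Lower Bound on the Additive Error}
In this section we show that the error of Theorem~\ref{thm:main} is optimal for constant $\xi$. We use the pure-DP case of a theorem of Harrison and Leeman; see also the concurrent work~\cite{BDL}.

\begin{theorem}[{\cite[Theorem 1]{HL}}]\label{thm:HL}
There are constants $c_0,C_0>0$ with the following property. Let $\eps\le1$ and $\eps L\ge C_0$. Every $\eps$-DP mechanism that estimates all prefix sums of $x\in\{0,1\}^L$ has expected maximum error at least $c_0\log^2(\eps L)/\eps$ on some input. This holds even if the mechanism sees all of $x$ in advance.
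\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $p\ge0$ there is a constant $C$ such that the following holds. Let $\eps\in(0,1/4]$, $\eta\in(0,1/2)$ and $T\ge(C/(\eps\eta))^2$. If $p<1$, assume also that $n\ge\Lambda/(\eps\eta)$. Suppose that an $\eps$-DP algorithm, on every stream, outputs $(1+\eta,\gamma)$-approximations to all of $F(1),\dots,F(T)$ with probability at least $2/3$. Then $\gamma=\Omega(\eta(\Lambda/(\eps\eta))^q)$.
\end{theorem}
\begin{proof}
Choose a small constant $c_1$, and then choose $C$ large. Let $L=\lfloor c_1\Lambda/(\eps\eta)\rfloor$. Since $2\log C\le\Lambda\le2\log^2T$, we may assume that
\[
\eta L\ge1,\qquad\eps L\ge\max(C_0,1/\eta),\qquad L\le T^{2/3}.
\]
We suppose that $\gamma\le\eta L^q$ and derive a contradiction.

Our streams begin with the elements $1,\dots,L$. The remaining positions are empty, except within one block of at most $5L$ consecutive positions. The $i$-th position of that block holds either $\perp$ or the element $L+i$. If $p\ge1$, we replace all elements by the element $1$. If $p<1$, the universe is large enough because $6L\le n$. In both cases a prefix with $s$ nonempty positions has moment $s^q$.

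\xhdr{Case 1: $\log T\ge\Lambda/2$.}
Let $m=\lfloor8\eta L\rfloor+1\le9\eta L$. The positions after $L$ contain $J\ge T^{1/4}$ disjoint blocks of length $m$. Let $\cS_j$ have its $j$-th block full, and let $\cS_0$ have all blocks empty.

When the moment is $L^q$, a correct output is at most $(1+2\eta)L^q$. When it is $(L+m)^q$, a correct output exceeds $((1-\eta)(1+8\eta)-\eta)L^q\ge(1+2\eta)L^q$. Let $E_j$ be the event that the first output after time $L$ to exceed $(1+2\eta)L^q$ occurs in block $j$. This event has probability at least $2/3$ on $\cS_j$. By group privacy it has probability at least $\frac23e^{-\eps m}$ on $\cS_0$. The events are disjoint, so $e^{\eps m}\ge\frac23T^{1/4}$. But $\eps m\le18c_1\log T$, a contradiction for small $c_1$.

\xhdr{Case 2: $\log^2(1/\eta)>\Lambda/2$.}
Encode $x\in\{0,1\}^L$ in positions $L+1,\dots,2L$, using $\perp$ for zeros. At these times the moment lies in $[L^q,(2L)^q]$. Clip the output to this interval, take its $q$-th root and subtract $L$. This is an $\eps$-DP mechanism for the prefix sums of $x$. With probability at least $2/3$, its maximum error is at most $\alpha_0=(2^q+1)\eta L$.

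Theorem~\ref{thm:HL} concerns expected error, so we reweight this mechanism. Let $P_x$ be its output law, and let $e_x(y)$ be the maximum error of an output $y$. Define
\[
P^*_x(dy)\ \propto\ \exp\big(-\eps\max(0,e_x(y)-\alpha_0)\big)\,P_x(dy).
\]
Changing one bit changes $e_x(y)$ by at most $1$. The right-hand side and its total mass therefore each change by a factor of at most $e^{2\eps}$, so $P^*$ is $4\eps$-DP. The total mass is at least $2/3$, and $se^{-\eps s}\le1/(e\eps)$ for $s\ge0$. Hence $P^*$ has expected error at most $\alpha_0+1/\eps$. Theorem~\ref{thm:HL} now gives
\[
(2^q+1)c_1\Lambda+1\ \ge\ \frac{c_0}4\log^2(4\eps L)\ \ge\ \frac{c_0}8\Lambda .
\]
This is false for small $c_1$ and large $C$.
\end{proof}

\section{Extension to Sliding Window Continual Release Algorithms}
In this section $f_a(t)$, $F(t)$ and $G(t)$ refer to the last $W$ positions. We show that the sensitivity bound still holds, and then apply Algorithm~\ref{alg:sum} to a very accurate non-private estimator. We use the following consequence of smooth histograms, standard streaming estimators and the median trick.

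\begin{theorem}[\cite{BOsmooth}, with \cite{BJKST,KNW,IW}]\label{thm:BO}
For $\eta',\delta\in(0,1/2)$, there is a non-private sliding window algorithm that outputs $(1+\eta',0)$-approximations to all $F(t)$ with probability at least $1-\delta$. It uses $\phi(\log(Tn)/\eta')^{O(q)}\log(1/\delta)$ space.
\end{theorem}

\begin{lemma}\label{lem:window}
The variation of $G$ over any $W$ consecutive steps is $O(\log T)$. For neighboring streams, $V(G-G')=O(M^{-1/q})$.
\end{lemma}
\begin{proof}
Split each step into two \emph{moves}, an expiry and an arrival. This can only increase variations. Consider the moves between times $s$ and $s+W$. During them $f=f^{\rm old}+f^{\rm new}$, where $f^{\rm old}$ counts positions up to $s$ and only decreases, and $f^{\rm new}$ only increases.

We claim that, for any $K>0$, the moves with $F\le K$ both before and after have $\sum|\Delta F|=O(K)$. Let $x$ be $f^{\rm old}$ before the first such move, and let $y$ be $f^{\rm new}$ after the last. Then $\sum_ax_a^p\le K$ and $\sum_ay_a^p\le K$. Between these two points, $a$ has at most $x_a$ expiries and $y_a$ arrivals, and its frequency is at most $x_a+y_a$. For $p\ge1$, its moves contribute at most $p(x_a+y_a)^p$. For $p<1$, they contribute at most $\sum_{j\le x_a}w(j)+\sum_{j\le y_a}w(j)=x_a^p+y_a^p$, because $w$ is nonincreasing. Summing over $a$ proves the claim.

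Put a move in class $K\in\{M,2M,4M,\dots\}$ if the larger of its two values of $M+F$ lies in $[K,2K)$. By \eqref{eq:step}, the smaller value is at least $2^{-q}K$. By the claim, each class contributes $O(1)$ to the variation of $G$. There are $O(\log T)$ classes, which proves the first statement.

For the second, let the streams have $\perp$ and $a$ at position $s$, as in Lemma~\ref{lem:sens}. Then $G'-G$ vanishes outside $[s,s+W)$. Inside it equals $\ln(1+\rho)$, with $\rho=w(f_a+1)/(M+F)$. Since $w(f_a+1)=O((M+F)^{1-1/q})$, the jumps at the two ends are $O(M^{-1/q})$. For a move in between, mark the states with and without the moved occurrence by $+$ and $-$. Then
\[
|\Delta\rho|\le\frac{|w(f_a^++1)-w(f_a^-+1)|}{M+F^+}+\frac{w(f_a^-+1)\,|\Delta F|}{(M+F^-)(M+F^+)} .
\]
Over class $K$, the second terms sum to $O(K^{1-1/q}\cdot K/K^2)=O(K^{-1/q})$. Over all classes they sum to $O(M^{-1/q})$.

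The first term vanishes if $p=1$. Otherwise it is nonzero only when $f_a$ moves between some $j-1$ and $j$, and it is then $O(j^{p-2}/(M+j^p))$. There are $O(J)$ such moves with $j\in[J,2J)$, by the claim with $p=1$ applied to the occurrences of $a$ alone. The first terms thus sum to
\[
\sum_{J\in\{1,2,4,\dots\}}O\Big(\frac{J^{p-1}}{M+J^p}\Big),
\]
which is $O(1/M)$ for $p<1$ and $O(M^{-1/p})$ for $p>1$.
\end{proof}

\begin{theorem}[Sliding window continual release of $\ell_p$ frequency moments]\label{thm:window}
Let $p\ge0$, $\eps\in(0,1]$, $\eta,\xi\in(0,1/2)$ and $\Lambda'=\log(T/(\eta\xi))\log(\log(T)/\eta)$. There is an $\eps$-DP sliding window algorithm that, with probability at least $1-\xi$, outputs a $\big(1+\eta,O(\eta(\Lambda'/(\eps\eta))^q)\big)$-approximation to $F(t)$ at every $t$. It uses $\phi(\log(Tn/\xi)/(\eps\eta))^{O(q)}$ space.
\end{theorem}
\begin{proof}
Let $M=(C\Lambda'/(\eps\eta))^q$. Cut time into blocks of length $W$. Each block has its own independent mechanism, which reads only that block and the preceding one. A position is read by at most two mechanisms, so it suffices to make each $\eps/2$-DP.

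Let $z^*$ be the sequence of values of $G$ in a block, preceded by $z^*(0)=0$. By Lemma~\ref{lem:window}, $V(z^*)\le B'$ for some fixed $B'=O(\log T)$. Take $\alpha=\eta/8$ and $\xi'=\xi/(3T)$, and let $N$ be the least power of two above $8(B'+1)/\alpha$. With these parameters, Lemma~\ref{lem:sum} has $\kappa=O(\Lambda'/\eta)$. Set
\[
\eta'=\min\Big(\alpha,\frac1{2N},\frac\eps{32\kappa N}\Big),\qquad \mu=\big((T+1)(B'/\alpha+1)\big)^{-N},\qquad\delta=\frac{\eps\xi'\mu}{32}.
\]
Obtain estimates $\tilde F\ge0$ from Theorem~\ref{thm:BO}, and feed $z=\ln(1+\tilde F/M)$ to Algorithm~\ref{alg:sum}. Clip its outputs to $[0,B']$ and round them down to multiples of $\alpha$. The result lies in the finite set $\mathcal Y$ of sequences on this grid that start at $0$ and change at most $N$ times.

To obtain pure DP we use the standard device of mixing with a fixed distribution; see~\cite{BGMZ,GTZ}. With probability $\xi'$, decided in advance, ignore the data. Instead draw $N$ independent uniform pairs of a time in $[T]\cup\{\infty\}$ and a grid value, and jump to each value at its time, breaking ties in the order drawn. This produces each member of $\mathcal Y$ with probability at least $\mu$. In either case, convert the sequence into moment estimates by \eqref{eq:exp}.

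\emph{Privacy.} Let $P$ be the law of the sequence in $\mathcal Y$, and let $P^*$ be its law when $z$ is replaced by $z^*$. Except with probability $\delta$, we have $\|z-z^*\|_\infty\le\eta'$, and so $\kappa V_N(z-z^*)\le\eps/16$. Lemma~\ref{lem:sum} gives, for every $y\in\mathcal Y$,
\[
(1-\delta)e^{-\eps/16}P^*(y)\le P(y)\le e^{\eps/16}P^*(y)+\delta .
\]
Since $P^*(y)\ge\xi'\mu$, the laws $P$ and $P^*$ agree within a factor $e^{\eps/8}$. By Lemmas~\ref{lem:sum} and~\ref{lem:window}, the laws $P^*$ of neighboring streams agree within a factor $\exp(O(\kappa M^{-1/q}))\le e^{\eps/4}$. The mechanism is therefore $\eps/2$-DP.

\emph{Accuracy and space.} If $\|z-z^*\|_\infty\le\eta'$, then $V_N(z)\le B'+1<N\alpha/8$. So, except with probability $\delta+2\xi'\le\xi/T$, the error in $G$ throughout the block is at most $\eta'+2\alpha\le\eta/2$. Take a union bound over the blocks and apply \eqref{eq:exp}. At most two mechanisms run at once. Both $1/\eta'$ and $\log(1/\delta)$ are polynomial in $\log(T/\xi)/(\eps\eta)$, which gives the space bound.
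\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ACS} A.~Aamand, J.~Y. Chen, S.~Silwal. Skirting additive error barriers for private turnstile streams. arXiv:2602.10360, 2026.
\bibitem{AMS} N.~Alon, Y.~Matias, M.~Szegedy. The space complexity of approximating the frequency moments. STOC 1996.
\bibitem{BDL} K.~Bairaktari, M.~E. Dahl, K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
\bibitem{BJKST} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, D.~Sivakumar, L.~Trevisan. Counting distinct elements in a data stream. RANDOM 2002.
\bibitem{BR} M.~Bellare, J.~Rompel. Randomness-efficient oblivious sampling. FOCS 1994.
\bibitem{BGMZ} J.~Blocki, E.~Grigorescu, T.~Mukherjee, S.~Zhou. How to make your approximation algorithm private. arXiv:2210.03831, 2022.
\bibitem{BOsmooth} V.~Braverman, R.~Ostrovsky. Smooth histograms for sliding windows. FOCS 2007.
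\bibitem{BOrec} V.~Braverman, R.~Ostrovsky. Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. APPROX-RANDOM 2013.
\bibitem{CKS} A.~Chakrabarti, S.~Khot, X.~Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. CCC 2003.
\bibitem{CSS} T.-H.~H. Chan, E.~Shi, D.~Song. Private and continual release of statistics. ACM TISSEC, 2011.
\bibitem{CCF} M.~Charikar, K.~Chen, M.~Farach-Colton. Finding frequent items in data streams. ICALP 2002.
\bibitem{CGMS} E.~Cohen, E.~Gribelyuk, P.~Manurangsi, U.~Stemmer. Private and robust algorithms on turnstile streams. arXiv:2612.36327, 2026.
\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi, G.~Rothblum. Differential privacy under continual observation. STOC 2010.
\bibitem{DNRR} C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.
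\bibitem{EMM} A.~Epasto, J.~Mao, A.~Mu\~noz Medina, V.~Mirrokni, S.~Vassilvitskii, P.~Zhong. Differentially private continual releases of streaming frequency moment estimations. ITCS 2023; arXiv:2301.05605.
\bibitem{FHO} H.~Fichtenberger, M.~Henzinger, L.~Ost. Differentially private algorithms for graphs under continual observation. ESA 2021.
\bibitem{Ganguly} S.~Ganguly. Taylor polynomial estimator for estimating frequency moments. ICALP 2015.
\bibitem{GTZ} N.~Gogate, K.~Tomashevsky, S.~Zhou. A simple black-box framework for differentially private continual release on data streams. arXiv:2611.39229, 2026.
\bibitem{HL} C.~Harrison, E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
\bibitem{HKMMS} A.~Hassidim, H.~Kaplan, Y.~Mansour, Y.~Matias, U.~Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.
\bibitem{IW} P.~Indyk, D.~Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
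\bibitem{JKRSS} P.~Jain, I.~Kalemaj, S.~Raskhodnikova, S.~Sivakumar, A.~Smith. Counting distinct elements in the turnstile model with differential privacy under continual observation. NeurIPS 2023.
\bibitem{JW} R.~Jayaram, D.~Woodruff. Perfect $L_p$ sampling in a data stream. FOCS 2018.
\bibitem{JWZ} R.~Jayaram, D.~Woodruff, S.~Zhou. Truly perfect samplers for data streams and sliding windows. PODS 2022.
\bibitem{KNW} D.~Kane, J.~Nelson, D.~Woodruff. On the exact space complexity of sketching and streaming small norms. SODA 2010.
\bibitem{KV} V.~Karwa, S.~Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.
\bibitem{WPS} L.~Wang, I.~Pinelis, D.~Song. Differentially private fractional frequency moments estimation with polylogarithmic space. ICLR 2022.
\bibitem{Woodruff} D.~Woodruff. Optimal space lower bounds for all frequency moments. SODA 2004.
\bibitem{WXZ} D.~Woodruff, S.~Xie, S.~Zhou. Perfect sampling in turnstile streams beyond small moments. PODS 2025.
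\end{thebibliography}

\appendix
\section{Missing Details of Section~\ref{sec:sum}}\label{app:sum}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Put $h=1+\log N$. The dyadic decomposition of $[j]$ has at most $h$ intervals, and an interval that leaves it never returns. So the algorithm stores $O(h)$ numbers.

\emph{Privacy.} Fix a possible list of closing times $t_1<\dots<t_m$. It determines at most $N$ segments on which the test is run: the closed segments $(t_{j-1},t_j]$, and possibly one final open segment. Let $D=z-z'$, and let $\Delta_j$ be the maximum of $|D(t)-D(t_{j-1})|$ over segment $j$. Then $\sum_j\Delta_j\le V_N(D)$.

Within segment $j$, the quantities tested on $z$ and on $z'$ differ by at most $\Delta_j$. Increase $\tau_j$ by $\Delta_j$ and, if the segment closes, increase $\nu_{t_j}$ by $2\Delta_j$. This translation sends every noise vector that produces the given closing times on $z$ to one that produces them on $z'$. It changes the noise density by a factor of at most $\exp(3\sum_j\Delta_j/b)$.

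The closing times are independent of the $\zeta_I$. Given the closing times, the output is a function of the values
\[
\zeta_I+\sum_{j\in I}\big(z(t_j)-z(t_{j-1})\big),\qquad I\subseteq[m]\text{ dyadic}.
\]
Each $j$ lies in at most $h$ dyadic intervals. Replacing $z$ by $z'$ thus shifts this vector by at most $h\sum_j\Delta_j$ in $\ell_1$ norm, and changes its density by a factor of at most $\exp(\sum_j\Delta_j/b)$. Multiplying the two factors and summing over the lists of closing times proves the first claim.

\emph{Accuracy.} With probability at least $1-\xi/2$, all $\nu_t$ and all $\tau_j$ with $j\le T$ have absolute value at most $b\ln(4T/\xi)\le\alpha/16$. Every closed segment then has $|z(t_j)-z(t_{j-1})|\ge\alpha/8$. As $V_N(z)<N\alpha/8$, fewer than $N$ segments close, so the test runs at every timestamp. Consequently $z(t)$ is always within $3\alpha/8$ of its value at the latest closing time, counting $t_0=0$ as one.

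Finally, $\E\exp(\pm\zeta_I/(2hb))=4/3$. By Markov's inequality, a sum of at most $h$ of these noises exceeds $2hb(h+\ln(4N/\xi))$ in absolute value with probability at most $\xi/(2N)$. This threshold is at most $\alpha/2$ by the choice of $b$. A union bound over $j\in[N]$ completes the proof.
\end{proof}

\end{document}
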